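# Critical growth of the penalty coefficient in the regularized Fletcher–Reeves iteration

Claude

*Autonomous unpublished manuscript*

*Abstract.* Hajba and Kovács solved the convex programming problem by a continuous version of the penalized and regularized Fletcher–Reeves iteration. We examine how much of their result holds for the iteration itself, taken with quadratic penalty, exact line search, the classical Fletcher–Reeves coefficient and no restarts. Let the penalty coefficient be $(1+k)^a$ and the regularization parameter $(1+k)^{-l}$, where $0<l<a$. On solvable convex quadratic problems with linear equality constraints, a subsequence of the iterates and of their penalized values is guaranteed to converge to the optimum exactly when $a<1/2$. For the linear program $x^{(1)}+x^{(2)}\to\min$, $x\ge0$, and $l<1/2-a$, the critical exponent is $2/5$. Above it the iterates are unbounded for an open set of starting points, although the continuous system converges. For general smooth convex problems no prescribed monotone parameter sequences work, however slowly they change.

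*Mathematics Subject Classification:* Primary 90C25; Secondary 65K05, 90C52

*Keywords:* Fletcher–Reeves iteration, convex programming, penalty function, Tikhonov regularization, exact line search, counterexample

## 1. INTRODUCTION

A constrained problem can be solved without minimizing any of its penalized functions completely: one makes a single step of an unconstrained method and then changes the parameters. Differential equations of this kind were studied e.g. by Attouch and Czarnecki [2], by Boţ and Csetnek [5] and, with Tikhonov regularization, by Qu et al. [14]. Iterations built on gradient, forward-backward and accelerated gradient steps can be found in Peypouquet [11], Attouch et al. [3] and Li et al. [10].

Hajba and Kovács [9], continuing Hajba [8], started from the Fletcher–Reeves (shortly FR) iteration [7] and passed to the system

$$\ddot x+\gamma(t)\dot x+\alpha(t)\nabla_xF(x+\dot x,t)=0,\qquad F=f+A(t)P+\tfrac12\lambda(t)\|x\|^2 . \tag{1.1}$$

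They gave parameter functions, independent of the problem, for which all trajectories tend to the minimal norm solution of every solvable Slater-regular convex problem with locally Lipschitz gradients. For the iteration they remarked that suitable rules for the parameters are needed, but did not specify them.

On a fixed smooth, strongly convex function the FR iteration converges (Zoutendijk [16]; for inexact line search see Al-Baali [1], and for worst-case estimates Das Gupta et al. [6]). Powell [12] showed on a planar quadratic that a direction almost orthogonal to the gradient can persist and make the convergence very slow. We know of no published analysis of the unrestarted method when the penalty coefficient grows at every step.

Here we show that a growing penalty turns Powell's slow convergence into divergence, and we determine when this happens in three settings. The penalty is quadratic and the line search is exact. The penalty coefficients $A_k$ and the regularization parameters $\lambda_k$ are prescribed in advance.

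- For convex quadratic problems with linear equality constraints, the special case singled out in [9], the critical growth is $A_k\asymp k^{1/2}$. The positive half assumes that $A_k\lambda_k\to\infty$ and that the ratios of consecutive parameters tend to one (Proposition 1).
- For a linear program with two inequality constraints, and power laws that are admissible for (1.1), the critical growth is $A_k\asymp k^{2/5}$ (Proposition 2).
- For the whole problem class of [9] every choice of monotone sequences fails, already in the plane and with $C^\infty$ data (Proposition 3).

Thus the theorem of [9] cannot be extended to the classical iteration. Our positive statements concern a subsequence of the iterates, and the counterexamples exclude even this weak form of convergence.

## 2. MATHEMATICAL PRELIMINARIES

This section fixes the problem and the iteration and collects the lemmas that are used more than once. The letters $c,C$ denote positive constants, which may change from line to line, and $y\asymp z$ means $cz\le y\le Cz$.

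### 2.1. CP problem

Consider the convex programming (shortly CP) problem

$$f(x)\to\min_{x\in X},\qquad X=\{x\in\mathbb R^n: g_i(x)\le0\ (i\le m),\ \ g_i(x)=0\ (m<i\le s)\}. \tag{2.1}$$

The functions are convex and continuously differentiable, and $g_i$ is affine for $i>m$. We assume that

- **A1)** some $\bar x\in X$ satisfies $g_i(\bar x)<0$ for all $i\le m$;
- **A2)** the problem has a solution.

Let $f_*$ be the optimal value and $x_*$ the solution of minimal norm. Put

$$P=\frac12\sum_{i\le m}\max(0,g_i)^2+\frac12\sum_{i>m}g_i^2,\qquad F_k(x)=f(x)+A_kP(x)+\frac12\lambda_k\|x\|^2 .$$

Throughout the paper

$$0<A_0<A_1<\dots,\quad A_k\to\infty,\qquad \lambda_0\ge\lambda_1\ge\dots>0,\quad\lambda_k\to0. \tag{2.2}$$

The following result is due to Vasil'ev and Kovács [15]; see [9, Lemma 1].

**Lemma 1.** *Let A1–A2 hold and let $A_k\lambda_k\to\infty$. Then the minimum points $x_k^*$ of $F_k$ satisfy $x_k^*\to x_*$ and $A_kP(x_k^*)\to0$.*

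### 2.2. The FR iteration associated with the CP problem

Write $r_k=\nabla F_k(x_k)$. The *regularized FR (shortly R-FR) iteration* starts from $x_0$ and $d_0=-r_0$, and continues by

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=\operatorname*{argmin}_{\alpha\in\mathbb R}F_{k+1}(x_k+\alpha d_k), \tag{2.3}$$

$$d_{k+1}=-r_{k+1}+\beta_kd_k,\qquad \beta_k=\|r_{k+1}\|^2/\|r_k\|^2 . \tag{2.4}$$

This is the iteration (3.1)–(3.2) of [9] with the classical rules for $\alpha_k$ and $\beta_k$. Within a step, the same function is used for the line search and for the new gradient.

By a *run* we mean an infinite sequence of iterates with all $r_k\ne0$. A run is *successful* if $x_k\to x_*$ and $F_k(x_k)\to f_*$ along some subsequence, that is, if a subsequence has the two properties in Lemma 1.

We use the variables

$$\tau_k=\|r_k\|^{-2},\quad u_k=\tau_kd_k,\quad \sigma_k=\alpha_k/\tau_k,\quad U_k=\|u_k\|,\quad S_k=U_k^2,\quad t_k=u_k/U_k,$$

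$$E_k=F_k(x_k)-F_k(x_*),\qquad I_k=2S_kE_k+\langle u_k,x_k-x_*\rangle .$$

Let $\theta_k$ be the angle between $u_{k-1}$ and $u_k$.

**Lemma 2.** *As long as the gradients do not vanish,*

$$x_{k+1}=x_k+\sigma_ku_k,\quad u_{k+1}=u_k-\tau_{k+1}r_{k+1},\quad \langle r_{k+1},u_k\rangle=0,\quad\langle r_k,u_k\rangle=-1, \tag{2.5}$$

$$S_k=\sum_{j\le k}\tau_j,\qquad \tan\theta_k=\frac1{\|r_k\|U_{k-1}},\qquad U_{k-1}=U_k\cos\theta_k, \tag{2.6}$$

$$I_{k+1}-I_k=S_k\big[\sigma_k+2(E_{k+1}-E_k)\big]+\tau_{k+1}\big[2E_{k+1}-\langle r_{k+1},x_{k+1}-x_*\rangle\big]. \tag{2.7}$$

*Proof.* The first three relations of (2.5) restate (2.3)–(2.4). Together with $u_0=-\tau_0r_0$ they give the fourth one and (2.6). They also give

$$\langle u_{k+1},x_{k+1}-x_*\rangle=\langle u_k,x_k-x_*\rangle+\sigma_kS_k-\tau_{k+1}\langle r_{k+1},x_{k+1}-x_*\rangle,$$

and (2.7) follows. $\square$

Relations (2.5)–(2.6) are classical (Zoutendijk [16], Powell [13]). The quantity $I_k$ will serve as our Lyapunov-like function. For a fixed quadratic function with minimum point $x_*$, both brackets in (2.7) vanish.

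The next lemma shows that the ordinary start $d_0=-r_0$ can lead into the situation of Powell's example [12]. In the plane, $y^\perp$ denotes $y$ rotated counterclockwise by $\pi/2$. Let $v=(1,1)$ and $\hat v=v/\sqrt2$.

**Lemma 3.** *Let $\mu_k=\kappa A_k+\lambda_k$, where $\kappa>0$ is such that $\mu_0<\mu_1<\inf_{k\ge2}\mu_k$. Apply the iteration to the functions $F_k(x)=\langle v,x\rangle+\frac12\mu_k\|x\|^2$, whose minimum points are $z_k=-v/\mu_k$, starting from*

$$x_0=z_0-R(\hat v\cos\delta+\hat v^\perp\sin\delta),\qquad 1<R<2,\quad\delta>0. \tag{2.8}$$

*Then $U_1\to\infty$, $x_1\to z_1$ and $t_1^\perp\to\hat v$ as $\delta\to0$, uniformly in $R$. Moreover, there are $\varepsilon,c,C>0$, independent of $R$ and $\delta$, with the following property for all small $\delta$. If $N\le\infty$ and*

$$\sum_{j\le k}\mu_j^{-2}\le\varepsilon S_1\Big(1+\ln\frac{\mu_k}{\mu_1}\Big)\qquad(2\le k<N), \tag{2.9}$$

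*then for $2\le k<N$ we have $x_k=z_k-\rho_kt_{k-1}^\perp$, where*

$$\frac{cU_1}{U_{k-1}}\le\rho_k\le C,\qquad \ln\frac{U_k}{U_1}\le\frac C{S_1}\sum_{j\le k}\mu_j^{-2},\qquad U_k\le2U_1\Big(\frac{\mu_k}{\mu_1}\Big)^{1/4}. \tag{2.10}$$

*Proof.* For $k\ge1$ the point $x_k$ is the projection of $z_k$ onto the search line. Hence $x_k=z_k-\rho_kt_{k-1}^\perp$ and $r_k=-\mu_k\rho_kt_{k-1}^\perp$ with some real $\rho_k$. Write $z_{k+1}-z_k=\zeta_k\hat v$. Then

$$\sum_k|\zeta_k|\mu_k^{1/4}\le C\sum_k\Big[A_k^{1/4}\Big(\frac1{A_k}-\frac1{A_{k+1}}\Big)+\lambda_k-\lambda_{k+1}\Big]<\infty .$$

Put $L_k=U_{k-1}\rho_k$. Since $u_k-u_{k-1}$ is parallel to $z_k-x_k$, we have $L_k=\langle z_k-x_k,u_k^\perp\rangle$. Consequently

$$L_{k+1}=L_k+\zeta_k\langle\hat v,u_k^\perp\rangle,\qquad S_k=S_{k-1}\big(1+(\mu_kL_k)^{-2}\big). \tag{2.11}$$

We have $\rho_1=-\zeta_0\sin\delta$ and $u_1=u_0+t_0^\perp/(\mu_1\rho_1)$, which gives the first assertion. By (2.11), $|\rho_{k+1}|\le|\rho_k|+|\zeta_k|$, so $\rho_k$ is bounded.

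Induction shows that, for each fixed $k\ge2$ and $\delta\to0$,

$$u_k^\perp/U_1\to\hat v,\qquad L_k/U_1\to\sqrt2\,(\mu_1^{-1}-\mu_k^{-1}).$$

The last limits have a common lower bound $\zeta>0$. Choose $k_0\ge2$ with $2\sum_{j\ge k_0}|\zeta_j|(\mu_j/\mu_1)^{1/4}\le\zeta/4$. For small $\delta$ we have $L_k\ge\zeta U_1/2$ when $2\le k\le k_0$.

Suppose that the last inequality of (2.10) holds for the indices $1,\dots,k-1$. Then (2.11) gives $L_j\ge\zeta U_1/4$ for $2\le j\le k$, and therefore

$$\ln(U_k/U_1)\le8\zeta^{-2}S_1^{-1}\sum_{j\le k}\mu_j^{-2}.$$

With $\varepsilon=\zeta^2/32$, condition (2.9) now yields the last inequality of (2.10) for $k$. This completes the induction. $\square$

## 3. MINIMIZING PROPERTY OF THE R-FR ITERATION

### 3.1. Quadratic problems with linear equality constraints

Let $Q$ be symmetric and positive semidefinite, and consider a solvable problem

$$\tfrac12\langle x,Qx\rangle+\langle q,x\rangle\to\min,\qquad Bx=b. \tag{3.1}$$

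**Proposition 1.**

(1) *Assume that $A_k\lambda_k\to\infty$, $A_{k+1}/A_k\to1$, $\lambda_{k+1}/\lambda_k\to1$ and*
$$\liminf_{k\to\infty}\frac{\ln A_k}{\ln k}<\frac12 .$$
*Then every run on every solvable problem (3.1) is successful.*

(2) *Assume that $\sum_{j\le k}A_j^{-2}=O(\ln A_k)$, which holds e.g. if $A_k\ge c\sqrt k$. Then there are a problem (3.1) in the plane and a nonempty open set of starting points whose runs satisfy $A_kP(x_k)\to\infty$. If $\sum A_k^{-2}<\infty$, these runs satisfy $\liminf P(x_k)>0$.*

*Proof.* (1) Choose a Lagrange multiplier $y$ with $\nabla f(x_*)=-B^Ty$. Then $f+A_kP\ge f_*-\|y\|^2/(2A_k)$, and Lemma 1 gives

$$D_k:=F_k(x_*)-\min F_k\le\frac{\|y\|^2}{2A_k}+\frac{\lambda_k}2\big(\|x_*\|^2-\|x_k^*\|^2\big)=o(\lambda_k).$$

If $\liminf E_k/\lambda_k\le0$, then $F_k(x_k)-\min F_k=o(\lambda_k)$ along a subsequence. The run is then successful by strong convexity and Lemma 1. We therefore assume that $E_k\ge c\lambda_k$ for all large $k$, and derive a contradiction.

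Let $H_k$ be the Hessian of $F_k$, and write $\|e\|_k^2=\langle H_ke,e\rangle$ and $e_k=x_k-x_*$. We have $\|x_k-x_k^*\|_k^2=2(E_k+D_k)$ and $\|x_*-x_k^*\|_k^2=2D_k=o(E_k)$. Hence

$$\|e_k\|_k^2=(2+o(1))E_k,\qquad\|r_k\|^2\le CA_kE_k,\qquad\lambda_k\|x_k\|^2\le CE_k, \tag{3.2}$$

$$2E_k-\langle r_k,e_k\rangle=\langle\nabla F_k(x_*),e_k\rangle=o(E_k). \tag{3.3}$$

As $A_kE_k\to\infty$, we also have $\|Be_k\|\le C\sqrt{E_k/A_k}=o(E_k)$. So (3.3) implies $\lambda_k\langle x_*,e_k\rangle=o(E_k)$.

Put $\omega_k=\ln(A_{k+1}/A_k)+\ln(\lambda_k/\lambda_{k+1})$. Then $\omega_k\to0$ and $\sum_{j<k}\omega_j\le2\ln A_k+C$. For $E_k^+=F_{k+1}(x_k)-F_{k+1}(x_*)$ we obtain

$$E_k^+-E_k\le(A_{k+1}-A_k)P(x_k)+(\lambda_k-\lambda_{k+1})|\langle x_*,e_k\rangle|\le\Big(\ln\frac{A_{k+1}}{A_k}+o(\omega_k)\Big)E_k. \tag{3.4}$$

Next let $h=\|u_k\|_{k+1}^2\ge\lambda_{k+1}S_k$ and $\xi=\langle\nabla F_{k+1}(x_k)-r_k,u_k\rangle$. By (3.2) and the Cauchy–Schwarz inequality, $|\xi|\le C\omega_k\sqrt{E_kh}$. The line search gives $\sigma_k=(1-\xi)/h$ and $E_k^+-E_{k+1}=(1-\xi)^2/(2h)$. Thus

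$$S_k\big[\sigma_k+2(E_{k+1}-E_k^+)\big]=\frac{S_k\,\xi(1-\xi)}h\le C\omega_k\sqrt{S_kE_k/\lambda_k}. \tag{3.5}$$

Since $A_k\lambda_k\to\infty$, we have

$$|\langle u_k,e_k\rangle|\le C\sqrt{S_kE_k/\lambda_k}=o(S_kE_k+A_k).$$

Therefore $J_k:=I_k+A_k=(1+o(1))(2S_kE_k+A_k)$. Substituting (3.3)–(3.5) into (2.7), we get

$$J_{k+1}-J_k\le\Big(\ln\frac{A_{k+1}}{A_k}+o(\omega_k)\Big)J_k+o(1)\frac{\tau_{k+1}}{S_{k+1}}J_{k+1}.$$

Here $\tau_{k+1}/S_{k+1}\le\min\{1,\ln(S_{k+1}/S_k)\}$. Taking logarithms and summing, we find for each $\eta\in(0,1)$ and all large $k$ that

$$S_kE_k\le CA_k^{1+\eta}S_k^\eta, \tag{3.6}$$

where the constants may now depend on $\eta$.

By (3.2) and (3.6),

$$S_k^\eta-S_{k-1}^\eta\ge\eta S_k^{\eta-1}\tau_k\ge cA_k^{-2-\eta},$$

so $S_k^\eta\ge ckA_k^{-2-\eta}$ for large $k$. On the other hand, (3.6) and $E_k\ge1/A_k$ give $S_k^{1-\eta}\le CA_k^{2+\eta}$. Together these inequalities yield $k\le CA_k^{(2+\eta)/(1-\eta)}$ for all large $k$. For small $\eta$ this contradicts the growth assumption.

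(2) Take the problem $\langle v,x\rangle\to\min$, $\sqrt\kappa\,x=0$, with $\kappa$ so large that Lemma 3 applies. Since $S_1\to\infty$ as $\delta\to0$, condition (2.9) holds with $N=\infty$ for all small $\delta$. The corresponding points (2.8) fill an open set.

By (2.10), $\rho_k\ge cA_k^{-1/4}$, while $\|z_k\|\le C/A_k$. Hence $A_kP(x_k)\ge c\sqrt{A_k}$ for large $k$. If $\sum A_k^{-2}<\infty$, then $U_k$ is bounded by (2.10), and so $\inf_{k\ge2}\rho_k>0$. $\square$

### 3.2. A linear programming problem

With inequality constraints the iteration can fail much earlier. Consider the problem

$$f(x)=x^{(1)}+x^{(2)}\to\min,\qquad -x^{(1)}\le0,\quad-x^{(2)}\le0, \tag{3.7}$$

with the parameters

$$A_k=(1+k)^a,\qquad\lambda_k=(1+k)^{-l},\qquad0<l<\min\{a,\tfrac12-a\}. \tag{3.8}$$

**Proposition 2.** *Apply the R-FR iteration with the parameters (3.8) to the problem (3.7).*

(1) *If $a<2/5$, then every run is successful.*

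(2) *If $a>2/5$, then there are $\nu>0$ and a nonempty open set of starting points whose runs satisfy $F_k(x_k)\ge k^\nu$ for all large $k$, and $\limsup f(x_k)=\infty$.*

An unsuccessful run keeps circling along the level curves of $F_k$. The proof compares what it gains from the growth of $A_k$ with what it loses in the line searches during one round. We begin with the estimates needed for this.

Here $x_*=0$ and $E_k=F_k(x_k)$. With $x^-=\max(-x,0)$ taken coordinatewise,

$$P(x)=\tfrac12\|x^-\|^2,\qquad r_k=v-A_kx_k^-+\lambda_kx_k.$$

Put $\mu_k=A_k+\lambda_k$ and fix $K\ge1$. The constants below may depend on $a,l,K$. For an index with $E_k\ge1/K$ let

$$G_k=\sqrt{1+\lambda_kE_k},\qquad M_k=\sqrt{A_kE_k}.$$

Then $G_k\le C\sqrt{E_k}$ and $G_k/M_k\le CA_k^{-1/2}$. We drop the index for a moment. From $E=f+AP+\frac12\lambda\|x\|^2$ and $f\ge-\sqrt2\|x^-\|$ we get $\|x^-\|\le CE/M$, and hence

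$$-\frac{CE}M\le f\le E,\qquad AP\le\Big(1+\frac CM\Big)E,\qquad\lambda\|x\|^2\le CE,\qquad\|x\|\le\frac{CE}G. \tag{3.9}$$

By convexity $\langle r,x\rangle\ge E$. It follows that $cG\le\|r\|\le CM$, and each coordinate of $r$ is at most $CG$. In particular:

- (a) if $r\le0$, then $x\le0$ and $\|r\|^2=2+2\mu E\asymp M^2$;
- (b) if $r\ge0$, then $\|r\|\asymp G$;
- (c) unless $x\le0$, one coordinate of $r$ lies in $(0,CG]$.

For $k\ge4$, strong convexity, (2.5) and (3.9) give

$$F_{k+1}(x_k+\sigma u_k)\ge(1-C/k)E_k-\sigma+\tfrac14\lambda_kS_k\sigma^2\qquad(\sigma\in\mathbb R).$$

Also $E_{k+1}\le F_{k+1}(x_k)\le E_k+(A_{k+1}-A_k)P(x_k)$. Therefore

$$\Big(1-\frac Ck\Big)E_k-\min\Big\{\sigma_k,\frac1{\lambda_kS_k}\Big\}\le E_{k+1}\le\big(1+Ck^{-1-a/2}\big)\frac{A_{k+1}}{A_k}E_k. \tag{3.10}$$

So, within any interval of indices on which $E\ge1/K$,

$$E_k/A_k\le CE_j/A_j\qquad(4\le j\le k). \tag{3.11}$$

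**Lemma 4.** *Suppose that $E_k\ge1/K$ for $k_1\le k<k^*\le\infty$, and*

$$E_{k_1}\le KA_{k_1},\qquad K^{-1}k_1^{1/2-a}\le U_{k_1}\le Kk_1^{1-a}. \tag{3.12}$$

*Let $k_{i+1}$ be the first index with $\theta_{k_i+1}+\dots+\theta_{k_{i+1}}\ge2\pi$. Call $[k_i,k_{i+1}]$ a round; if $k^*$ is finite, the last round is cut off at $k^*-1$. For large $k_1$ the following statements hold, where $o(1)\to0$ uniformly as $k_1\to\infty$.*

(1) *For $k_1\le k<k^*$ we have $U_k\le Ck^{1-a}$, $E_{k+1}=(1+o(1))E_k$ and $I_k=(2+o(1))S_kE_k$. Within a round, $k$, $U_k$ and $E_k$ change by bounded factors.*

(2) *Every complete round contains an index with $r_k\ge0$. If $\Delta$ denotes the increment over the round, and letters without index denote values at its start, then*

$$\Delta k\asymp UM,\qquad\Delta S\asymp U/G, \tag{3.13}$$

$$\Delta\ln I=(a+o(1))\,\Delta\ln k+\vartheta\,\Delta\ln S, \tag{3.14}$$

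*where $\max\{0,\frac12-C\lambda E\}-o(1)\le\vartheta\le\frac12+o(1)$.*

*Proof. Single steps.* By (3.11)–(3.12) we have $E_k\le CA_k$, and so $cA_k^{-2}\le\tau_k\le C$. Summation gives $ck^{1/2-a}\le U_k\le Ck^{1-a}$. As $l<\frac12-a$, it follows that

$$\frac1{\lambda_kU_k}=o(1),\qquad U_kM_k\le Ck,\qquad\theta_k\asymp\frac1{U_k\|r_k\|}=o(1). \tag{3.15}$$

The assertions about $E_{k+1}$ and $I_k$ now follow from (3.10) and (3.9).

The directions always turn in the same sense. Indeed, let $\Lambda_k=-\langle x_k,u_{k-1}^\perp\rangle$. Since $r_k\perp u_{k-1}$ and $\langle r_k,x_k\rangle\ge E_k>0$, the sign of $\Lambda_k$ gives the sense of the turn from $u_{k-1}$ to $u_k$. Moreover,

$$|\Lambda_{k+1}-\Lambda_k|\le\frac{\|x_k\|}{\|r_k\|}<\frac{U_{k-1}E_k}{\|r_k\|}\le|\Lambda_k|,$$

so this sign does not change.

For $k+1<k^*$ put $\xi_k=\langle\nabla F_k(x_{k+1}),u_k\rangle$. The vector $\nabla F_k(x_{k+1})-(A_k/A_{k+1})r_{k+1}$ has norm at most $CG_{k+1}/k$. By (2.5) and (3.15), therefore, $|\xi_k|\le CG_{k+1}/M_{k+1}=o(1)$. Strong monotonicity of $\nabla F_k$ gives $\sigma_k(1+\xi_k)\ge\lambda_kS_k\sigma_k^2$. Hence

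$$0\le\sigma_kS_k\le2/\lambda_k. \tag{3.16}$$

*Geometry of a round.* Within a round $\sum\theta_k^2=o(1)$, so $U_k\asymp U$ by (2.6). From (3.11) and (3.15) we get $\theta_k\ge ck_i^{a-1}k^{-a}$. Thus the round ends before the index $Ck_i$, and $E_k\le CE$ on it.

The steps are nonnegative and their direction turns monotonically through at most $3\pi$. So each coordinate of $x_k$ has a bounded number of intervals of monotonicity. Consequently only a bounded number of steps cross a coordinate axis, and

$$\sum\sigma_kU_k\le C\max\|x_k\|. \tag{3.17}$$

In particular $\sum\sigma_k=o(E)$, and (3.10) gives $E_k\ge cE$ on the round. This proves (1).

In a complete round the direction of $r_k$ sweeps the whole circle in small steps. By (3.15),

$$\Delta k\asymp U\sum\theta_k\|r_k\|,\qquad\Delta S\asymp U\sum\theta_k/\|r_k\|.$$

Now (3.13) follows from $cG\le\|r_k\|\le CM$ together with (a) and (b). Hence $\Delta\ln S\asymp1/(UG)$.

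We next count the indices at which $x_k\le0$ fails. At most $CU\sqrt{GM}$ of them have $\|r_k\|\le\sqrt{GM}$, by (3.15). For the others, (c) shows that $r_k$ lies within the angle $C\sqrt{G/M}$ of a coordinate axis. Since every turn is at least $c/(UM)$, their number is also at most $CU\sqrt{GM}$. Thus $x_k\le0$ at all but $o(\Delta k)$ indices of the round.

*Change of $I$.* We have $2E_k-\langle r_k,x_k\rangle=f(x_k)$. So (2.7) reads $I_{k+1}-I_k=T_1+T_2+T_3$, where

$$T_1=2S_k(F_{k+1}-F_k)(x_{k+1}),\quad T_2=S_k\big[\sigma_k+2(F_k(x_{k+1})-E_k)\big],\quad T_3=\tau_{k+1}f(x_{k+1}).$$

By (3.9), $|T_1|/I_k\le C/k$. If $x_{k+1}\le0$, then $\frac12\mu_{k+1}\|x_{k+1}\|^2=(1+o(1))E_k$, and so $T_1/I_k=(a+o(1))/k$. The count above gives

$$\sum T_1/I_k=(a+o(1))\,\Delta\ln k.$$

If a step crosses no axis, then $F_k$ is quadratic on it and $T_2=S_k\sigma_k\xi_k$. For the remaining steps, convexity and (3.16) give $|T_2|\le2S_k\sigma_k\le4/\lambda_k$. By (3.17), (3.9) and (3.15),

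$$\sum|T_2|\le o(UE/G)+C/\lambda=o(UE/G),$$

that is, $\sum|T_2|/I_k=o(\Delta\ln S)$.

Finally, (3.9) shows that $\sum T_3/I_k$ lies between $-o(1)\Delta\ln S$ and $(\frac12+o(1))\Delta\ln S$. It also gives

$$f(x_k)\ge(1-C\lambda E)E_k-A_kP(x_k).$$

Since $A_k\|x_k^-\|\le\|r_k\|+CG_k\le C\|r_k\|$, we have

$$\sum\tau_kA_kP(x_k)\le C\,\Delta k/A\le CUE/M=o(UE/G).$$

Therefore $\sum T_3/I_k\ge(\frac12-C\lambda E-o(1))\Delta\ln S$.

Each quotient $T_j/I_k$ is $o(1)$, and the sum of their absolute values over the round is at most $C(\Delta\ln k+\Delta\ln S)$. Passing to logarithms, we obtain (3.14). $\square$

*Proof of Proposition 2.* (1) We have $F_k(x)\ge|x^{(1)}|+|x^{(2)}|-4/A_k$. Hence a run with $\liminf E_k\le0$ is successful.

Suppose that $\liminf E_k>0$. By (3.11) and the bounds on $\|r_k\|$, we have $E_k\le CA_k$ and $ck^{1-2a}\le S_k\le Ck$ for large $k$. So Lemma 4 applies with $k^*=\infty$, a fixed $K$ and arbitrarily large $k_1$.

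Given a small $\eta>0$, summation of (3.14) yields $EU\le Ck^{a+\eta}$ at the starts of the rounds. By (3.13) and $GM\le C\sqrt A\,E$,

$$\Delta U\ge\frac{c\,\Delta k}{UGM}\ge ck^{-3a/2-\eta}\Delta k .$$

Hence $U\ge ck^{1-3a/2-\eta}$ and $E\le Ck^{5a/2-1+2\eta}$. For small $\eta$ the last bound tends to zero, which is a contradiction.

(2) *The start.* In the negative quadrant $F_k$ is the function of Lemma 3 with $\kappa=1$, and $\mu_k$ is increasing because $l<a$. Start from (2.8). For small $\delta$, condition (2.9) holds with $N=\lfloor S_1\rfloor$, since its left side is $o(S_1)$. For the iterates of Lemma 3 with $2\le k<N$ we obtain

$$U_k\asymp U_1,\qquad\rho_k\asymp1,\qquad\theta_k\asymp1/(U_1A_k).$$

Let $k_1$ be the first index with $\theta_2+\dots+\theta_{k_1}\ge\pi/8$. Then $k_1^{1-a}\asymp U_1$, so $k_1<N$. For $1\le k\le k_1$ the vector $t_k^\perp$ is within the angle $\pi/6$ of $\hat v$. Thus $x_0,\dots,x_{k_1}$ lie in the open negative quadrant, and they are also the iterates for (3.7).

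We have $E_{k_1}\asymp A_{k_1}$ and $U_{k_1}\asymp k_1^{1-a}$. So (3.12) holds with $K$ independent of $R$ and $\delta$, and $k_1\to\infty$ as $\delta\to0$. Let $k^*$ be the first index after $k_1$ with $E_k<1$, or $\infty$ if there is none.

Fix a small $\eta>0$, and take $\delta$ so small that the terms $o(1)$ of Lemma 4 are at most $\eta$ in absolute value. Below, $c_\eta$ may depend on $\eta$, while $c$ and $C$ do not. None of them depends on $R$ or $\delta$.

*Two bounds for $S$.* By (3.13), $\Delta S\le C\Delta k/\sqrt A$. At the starts of the rounds, therefore,

$$S_k\le S_{k_1}+Ck^{1-a/2}. \tag{3.18}$$

For a lower bound put

$$Z=k^{-1}\sqrt{I(AS+A\lambda I)}\asymp SGM/k .$$

By (3.13), $\Delta\ln k\asymp Z\,\Delta\ln S$. The quantities $A$, $A\lambda$ and $S$ increase, and $\Delta\ln I\ge-\eta\,\Delta\ln S$ by (3.14). Hence

$$\Delta\ln(S^{2\eta}Z)\ge\eta\,\Delta\ln S-\Delta\ln k .$$

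The right side is always at least $-C$, and it is nonnegative when $Z\le c\eta$. Since $S\ge1$, and $Z\ge c$ at $k_1$, the product $S^{2\eta}Z$ stays above some $c_\eta$. Using $S_k\le Ck^2$, we get at the starts of the rounds

$$S_kG_kM_k\ge c_\eta k^{1-4\eta}. \tag{3.19}$$

*Growth of $E$.* Let $k$ be the start of a round. We distinguish three cases.

If $\lambda_kE_k>\eta$, then $E_k\ge\eta k^l$.

If $S_k\le2S_{k_1}$, then summation of (3.14) gives $E_k\ge cE_{k_1}(k/k_1)^{a-\eta}\ge ck^{a-\eta}$.

In the remaining case $\lambda_kE_k\le\eta$, and $U_k\le Ck^{1/2-a/4}$ by (3.18). Let $j\le k$ be the earliest start such that $\lambda E\le\eta$ at all starts from $j$ to $k$. Since $\lambda_{k_1}E_{k_1}\asymp k_1^{a-l}$ is large, we have $j>k_1$. Thus $c\eta\le\lambda_jE_j\le\eta$ by Lemma 4(1), and (3.19) gives

$$E_jU_j\ge c_\eta\,j^{1/2-a/4+3l/4-2\eta}.$$

Between $j$ and $k$, (3.14) holds with $\vartheta\ge\frac12-C\eta$. As $I/U\asymp EU$, this yields

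$$E_kU_k\ge cE_jU_j(k/j)^ak^{-C\eta}\ge c_\eta\,k^{\min\{a,\ 1/2-a/4+3l/4\}-C\eta}.$$

Dividing by $U_k$, we obtain

$$E_k\ge c_\eta k^{2\nu-C\eta},\qquad 2\nu:=\tfrac14\min\{5a-2,\ 3l\}>0 .$$

For small $\eta$, all three cases and Lemma 4(1) give $E_k\ge c_\eta k^{3\nu/2}$ whenever $k_1\le k<k^*$. For small $\delta$ this implies $E_k\ge k^\nu\ge2$. Since $E_{k+1}=(1+o(1))E_k$, the index $k^*$ cannot be finite.

Each round contains an index with $r_k\ge0$. At such indices $\|x_k^-\|\le\sqrt2/A_k$, so $f(x_k)+\frac12\lambda_k\|x_k\|^2\to\infty$ along them. This forces $f(x_k)\to\infty$ along them. $\square$

### 3.3. General smooth CP problems

In Propositions 1 and 2 a slower growth of the penalty restores convergence along a subsequence. For the whole problem class of [9] no growth is slow enough.

**Proposition 3.** *For any sequences satisfying (2.2) there are a CP problem in the plane with $C^\infty$ data satisfying A1–A2, and a run on it with $\liminf P(x_k)>0$.*

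*If $\sum1/A_k=\infty$, one can take $f(x)=\frac12\|x\|^2$ and a single constraint $g(x)\le0$, and the run from $x_0=0$ satisfies*

$$\alpha_k>0,\qquad g(x_k)\ge1\quad(k\ge0),\qquad\|x_k\|\to\infty .$$

*Proof.* If $\sum1/A_k<\infty$, Proposition 1(2) applies. Assume that $\sum1/A_k=\infty$. We prescribe the run first and interpolate a convex function afterwards, as in the counterexamples of Bolte and Pauwels [4].

*The run.* Put $m_k=1+\lambda_k$ and $\bar\epsilon_k=(1+m_0\ln(A_k/A_0))/A_k$. Since $\bar\epsilon_k\le CA_k^{-1/2}$, we can choose $\kappa\in(0,1)$ with

$$\frac1\kappa\ge m_0+\sup_k\bar\epsilon_k,\qquad\kappa\sum_k\bar\epsilon_k\Big(1-\frac{A_k}{A_{k+1}}\Big)\le1. \tag{3.20}$$

Let $h_k=\kappa(1-A_k/A_{k+1})$ and $s_k=\sum_{j<k}h_j$. Then $s_k\to\infty$ and $s_k\le\ln(A_k/A_0)$.

Choose angles $\theta_k>0$, $k\ge1$, such that

$$\sum\theta_k\le\frac\pi6,\qquad\theta_k\le\frac C{A_k},\qquad\sum\theta_ks_k=\infty. \tag{3.21}$$

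To do so, take disjoint finite sets of indices such that, on the $i$-th set, $s_k\ge2^i$ and $1\le\sum1/A_k\le2$. Put $\theta_k=c2^{-i}/A_k$ on the $i$-th set and $\theta_k=c2^{-k}/A_k$ outside these sets.

Let $\varphi_k=\theta_1+\dots+\theta_k$, $t(\varphi)=(\cos\varphi,\sin\varphi)$ and $t_k=t(\varphi_k)$. Define

$$x_0=0,\qquad x_{k+1}=x_k+h_kt_k,\qquad U_k=U_{k-1}/\cos\theta_k,$$

$$r_0=-t_0/U_0,\qquad r_k=-R_kt_{k-1}^\perp,\quad R_k=\frac1{U_{k-1}\tan\theta_k}\quad(k\ge1).$$

Then $s_k/2\le\|x_k\|\le s_k$, $U_k\le2U_0$ and $R_k\ge cA_k/U_0$. Fix $U_0\in(0,1/2)$ so small that $R_k\ge4m_0s_k$ for all $k\ge1$.

The vectors $u_k=U_kt_k$ satisfy $u_0=-r_0/\|r_0\|^2$ and $u_k=u_{k-1}-r_k/\|r_k\|^2$, and $r_k\perp u_{k-1}$. So $(x_k)$ is a run with positive steps as soon as $\nabla F_k(x_k)=r_k$ for all $k$. It remains to find a constraint with this property.

*The values of the constraint.* Let

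$$b_k=\langle x_k,t_k\rangle=\sum_{j<k}h_j\cos(\varphi_k-\varphi_j),$$

so that $0\le b_k\le s_k$ and $b_{k+1}\le b_k+h_k$. Define

$$y_0=2,\qquad w_k=A_ky_k,\qquad\epsilon_k=\frac{1+m_kb_k}{w_k},\qquad y_{k+1}=y_k-\epsilon_kh_k .$$

By (3.20) and induction, $1\le y_k\le2$ and $\epsilon_k\le\bar\epsilon_k$. Furthermore,

$$\frac{w_{k+1}}{w_k}\ge\frac{1-\bar\epsilon_kh_k}{1-h_k/\kappa}\ge1+m_0h_k\ge\frac{1+m_{k+1}b_{k+1}}{1+m_kb_k}.$$

Thus $w_k$ increases and $\epsilon_k$ does not increase.

*The tangent planes.* Put

$$\ell_k(x)=y_k+\frac{\langle r_k-m_kx_k,\,x-x_k\rangle}{w_k},\qquad q_k(\varphi)=\langle m_kx_k-r_k,t(\varphi)\rangle .$$

On $[0,\pi/3]$ we have $q_0>1=w_0\epsilon_0$, and $q_k'\ge R_k/4$ for $k\ge1$. For $k\ge1$ we also have

$$q_k(\varphi_k)=m_kb_k+\frac1{U_k}>w_k\epsilon_k,\qquad q_k(\varphi_{k-1})=m_k(b_{k-1}+h_{k-1})<w_{k-1}\epsilon_{k-1}.$$

It follows that $q_k(\varphi_j)/w_k>\epsilon_j$ for $j\ge k$, and $q_k(\varphi_j)/w_k<\epsilon_j$ for $j<k$.

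For fixed $k$, the sequence $y_j-\ell_k(x_j)$ vanishes at $j=k$, and its increment from $j$ to $j+1$ is $h_j(q_k(\varphi_j)/w_k-\epsilon_j)$. So it decreases strictly up to $j=k$ and increases strictly afterwards. Hence there are $\delta_k\in(0,1]$ with

$$\ell_k(x_j)\le y_j-\delta_k\qquad(j\ne k). \tag{3.22}$$

Next, by (3.21),

$$p_k:=-\langle t_{k-1}^\perp,x_k\rangle=\sum_{j<k}h_j\sin(\varphi_{k-1}-\varphi_j)\ge\frac12\sum_{1\le j<k}\theta_js_j\to\infty .$$

For $\|x\|\le\varrho$ and $k\ge1$ we have

$$\ell_k(x)\le2+\frac{R_k}{w_k}(\varrho-p_k)+\frac{m_0s_k(\varrho+s_k)}{w_k}.$$

Here $R_k/w_k\ge c$ and the last term tends to zero. So $\ell_k\to-\infty$ uniformly on bounded sets.

In particular $\sup_k\ell_k(0)<\infty$. The slope of $\ell_k$ in the direction $t(\pi/3)$ is $-q_k(\pi/3)/w_k\le-c$ for all $k$. Consequently some point $\bar x$ satisfies $\ell_k(\bar x)\le-2$ for all $k$.

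*The constraint.* Let $\chi$ be a convex $C^\infty$ function that vanishes on $(-\infty,-1]$, is positive elsewhere, and has $\chi(0)=1$. The sum

$$\Theta(x,y)=\sum_k\chi\Big(\frac{\ell_k(x)-y}{\delta_k}\Big)$$

is locally finite, smooth and convex. As a function of $y$ it decreases from $\infty$ to $0$, with negative derivative wherever it is positive. Therefore $\Theta(x,g(x))=1$ defines a $C^\infty$ function $g$. Its epigraph is $\{\Theta\le1\}$, so $g$ is convex.

Since $\Theta(\bar x,-1)=0$, we have $g(\bar x)<0$, and A1 holds. Condition A2 holds because $f$ is coercive. By (3.22), at $(x_k,y_k)$ every term of $\Theta$ except the $k$-th vanishes together with its derivatives. Hence $g(x_k)=y_k\ge1$ and $\nabla g(x_k)=\nabla\ell_k$. Finally,

$$\nabla F_k(x_k)=m_kx_k+A_ky_k\nabla\ell_k=r_k,$$

as required. $\square$

### 3.4. Admissible parameter sequences

We now compare the results with the two parameter classes of [9, Section 3.3]. In both, $\lambda(t)$ is a multiple of $(1+t)^{-l}$. The penalty coefficient is a multiple of $(1+t)^a$ or of $(1+t)^a\ln(1+t)$, and the conditions given there imply $0<l<a<1/2$. Sample these functions at unit intervals. By Proposition 1 the resulting sequences are successful on all solvable problems (3.1). By Proposition 3 each of them fails on some smooth problem with one inequality constraint.

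The sequences (3.8) come from the first class, with $\alpha(t)=(1+t)^{-a}$. The linear program (3.7) separates them into two cases.

*Case 1.* Let $a<2/5$. An example is the choice $a=1/4$, $l=1/8$ proposed in [9]. Then every run is successful.

*Case 2.* Let $2/5<a<1/2$, e.g. $a=0.45$ and $l=0.04$. With any constant $\gamma>1$, all trajectories of (1.1) converge to the solution by [9]. The R-FR iterates, however, are unbounded for an open set of starting points.

We have not decided the boundary case $a=2/5$, nor whether other linear programs have a smaller critical exponent. It also remains open whether the whole sequence converges in Propositions 1(1) and 2(1).
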